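# Sharp Deviation Thresholds for Decentralized ADMM with Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ROAD algorithm of Li, Kailkhura, Goldhahn, Ray and Varshney distrusts a neighbor once their accumulated disagreement exceeds a threshold. We determine how much disagreement reliable agents running decentralized ADMM can accumulate by themselves. For scalar convex costs, the worst case on every connected network is $\Theta(\sqrt\tau R)$, with absolute constants. Here $\tau$ is the largest commute time of the random walk on the network, and $R$ is the initial primal–dual distance. The same analysis gives an $o(1/k)$ last-iterate rate and the order of the worst-case iteration count, without smoothness or strong convexity. In the plane, no finite threshold exists. For a Baire-generic problem, the accumulated disagreement exceeds any prescribed $o(\sqrt T)$ function infinitely often.

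## 1 Introduction

Suppose that $D$ agents on a network must solve

$$\min_{x\in\mathbb R^N}\ \sum_{i=1}^D f_i(x),$$

where only agent $i$ knows the convex cost $f_i$. Decentralized ADMM [2] is a standard method for this task. To protect it from unreliable agents, Li et al. [1] proposed ROAD. Each agent sums its distance from each neighbor over all iterations, and stops using that neighbor once the sum passes a threshold $U$.

The threshold is also the allowance given to an attacker, and the error bound stated in [1] grows like $U^2/T$. One therefore wants the smallest $U$ that never rejects a reliable agent. Finding it means bounding the length of the dual trajectory of ADMM. The general convergence rates do not give such a bound, because they are not summable.

**Related work.** Lemma 8 of [1] asserts a finite threshold for convex costs with bounded gradients. Its argument, like the ergodic analysis of Makhdoumi and Ozdaglar [3], controls the norm of the summed disagreements. ROAD monitors the sum of their norms, and we show that the lemma fails for this quantity.

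For general convex costs, the last-iterate residual is $O(1/\sqrt k)$ [4], and in fact $o(1/\sqrt k)$ [5]. Davis and Yin obtain $o(1/k)$ for Douglas–Rachford splitting of two functions on the real line [5], and under smoothness with a restricted step size [6]. Their example showing that the exponent $1/2$ is optimal is infinite-dimensional. Chen et al. [7] prove an $\Omega(1/\sqrt k)$ bound in fixed dimension, with an instance that depends on $k$. Proximal point sequences have finite length in finite dimension [8]. For quadratic consensus problems, the rate of ADMM has been expressed through the spectrum of the network [9].

We use the Douglas–Rachford form of ADMM [10] and its known spiralling on a pair of subspaces [11]. The square root of a hitting time enters our lower bound as it does for quantum walks with a marked vertex [12].

**Contributions.** We give a scalar instance on every network whose accumulated disagreement is at least $\sqrt\tau R/20$. We prove that no scalar instance exceeds $32\sqrt\tau R$, and derive matching bounds on the iteration count. We then show that the $o(1/\sqrt k)$ rate cannot be improved for fixed instances in dimension two. Finally, we apply these results to ROAD.

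## 2 Problem Formulation

### 2.1 Decentralized ADMM

The network is a connected simple graph with $D\ge2$ vertices, $E$ edges and degrees $d_i$. Let $W$, $L_-$ and $L_+$ be its degree matrix, Laplacian and signless Laplacian, acting blockwise on $\mathbb R^{DN}$. Put $Q=(L_-/2)^{1/2}$ and $f(x)=\sum_i f_i(x_i)$. Given $c>0$ and $x^0=\alpha^0=0$, the iteration is

$$
\begin{aligned}
&y^{k+1}+\alpha^k+2cWx^{k+1}=cL_+x^k,\qquad y^{k+1}\in\partial f(x^{k+1}),\\
&\alpha^{k+1}=\alpha^k+cL_-x^{k+1}.
\end{aligned}\tag{1}
$$

### 2.2 Deviation Statistics

The network statistic and the link statistics of [1] are

$$Z(T)=\sum_{k=1}^T\|Qx^k\|,\qquad Z_{ij}(T)=\sum_{k=1}^T\|x_i^k-x_j^k\|.$$

When all agents are reliable, ROAD follows (1) until $Z_{ij}(T)>U$ on some edge. We call this event a *false alarm*.

### 2.3 Problem Assumptions

**Assumption 1.** Each $f_i$ is closed, proper and convex. There is an *optimal pair* $(\tilde x,y^*)$, meaning that $y_i^*\in\partial f_i(\tilde x)$ for all $i$ and $\sum_i y_i^*=0$.

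We write $x^*=(\tilde x,\dots,\tilde x)$. The initial distance $R$, in the metric of [1] up to scaling, is given by

$$R^2=\min_{\text{optimal pairs}}\Big(2E\|\tilde x\|^2+\frac{\|Q^\dagger y^*\|^2}{4c^2}\Big).$$

## 3 Convergence Analysis

All proofs are in the supplementary materials. Define the residual $s_k\ge0$ by

$$s_k^2=\|Qx^k\|^2+\|x^k-x^{k-1}\|_{L_+/2}^2 .$$

It controls both optimality conditions, since $y^k+\alpha^k=-cL_+(x^k-x^{k-1})$.

Let $\rho$ be the largest effective resistance between two vertices. Equivalently, $\rho$ is the least constant such that

$$(\phi_i-\phi_j)^2\le2\rho\|Q\phi\|^2\qquad\text{for all }\phi\in\mathbb R^D\text{ and all }i,j. \tag{2}$$

Set $\tau=2E\rho$. This is the largest commute time of the simple random walk [13], although the proofs use only (2).

### 3.1 Scalar Case

In this subsection $N=1$, and the network and $c$ are arbitrary.

**Theorem 1.** *For every $R>0$ there are Lipschitz convex costs with initial distance $R$, all linear except one, such that*

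$$Z(\lceil2\tau\rceil)\ge\frac{\sqrt\tau R}{20}\qquad\text{and}\qquad s_k\ge\frac{R}{\sqrt{2\tau}}\,e^{-2(k-1)/\tau}\quad(k\ge1).$$

A kink holds one agent at the optimum while the others oscillate around it. No choice of costs does worse by more than a constant factor.

**Theorem 2.** *Under Assumption 1,*

$$Z(\infty)\le\sum_{k\ge1}s_k\le32\sqrt\tau R.$$

*Consequently $s_k\le32\sqrt\tau R/k$, and both $s_k$ and $|f(x^k)-f(x^*)|$ are $o(1/k)$.*

The proof uses the order of the real line. If the agents lie on both sides of the optimum, the residual controls the primal error. If they all lie on one side, it controls the dual error. The two regimes can alternate only within $O(\tau)$ steps of a halving of the distance to the optimum.

**Theorem 3.** *Let $0<\varepsilon\le R/(2\sqrt\tau)$ and $X=R/(\varepsilon\sqrt\tau)$. Let $T_\varepsilon$ be the number of steps with $s_k>\varepsilon$. Under Assumption 1,*

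$$T_\varepsilon\le259\,\tau\lceil\log_2X\rceil+32R/\varepsilon .$$

*Some instance with initial distance $R$ has $T_\varepsilon\ge\max\{\frac\tau4\ln X,\ R/\varepsilon-1\}$.*

The worst-case iteration count is therefore $\Theta(\tau\log X+R/\varepsilon)$ on every network, in place of the general bound $R^2/\varepsilon^2$.

### 3.2 Planar Case

In every dimension, $Z(T)\le R\sqrt T$ and $Z(T)=o(\sqrt T)$, because $\sum_k s_k^2\le R^2$. For $N=2$ this growth rate is best possible.

Fix $G>0$. Let $\mathcal F$ be the set of $D$-tuples of convex functions on $\mathbb R^2$ with $\big|f_i(x)-G\|x\|\big|\le G$ for all $x$. These functions are $G$-Lipschitz and coercive, so Assumption 1 holds. Under locally uniform convergence, $\mathcal F$ is compact and metrizable.

**Theorem 4.** *Fix a network, $c>0$, and positive numbers $\xi_T\to0$. For all tuples in a dense $G_\delta$ subset of $\mathcal F$, the costs are continuously differentiable and*

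$$\limsup_{T\to\infty}\frac{Z(T)}{\xi_T\sqrt T}=\infty .$$

**Remark 1.** Partial sums of an $o(1/\sqrt k)$ sequence are $o(\sqrt T)$. Hence every prescribed $o(1/\sqrt k)$ bound on $\|Qx^k\|$ is violated infinitely often by one fixed planar instance. Adding decoupled coordinates gives such instances for every $N\ge2$.

## 4 Consequences for ROAD

The threshold proposed in [1] is

$$U_0=\frac1{2\sqrt2}\Big(\sigma_{\max}(L_+)V_1^2+\frac{2V_2^2}{\sigma_{\min}(L_-)c^2}+4\Big),$$

where $\sigma_{\min}$ is the least nonzero eigenvalue. We take $V_1$ to bound the norms of $x^*$ and of all iterates, and $V_2$ to bound $\|\nabla f\|$ everywhere.

**Corollary 1.**

1. *For $N=1$, the threshold $U=46\sqrt\tau R$ never causes a false alarm.*
2. *For every $D\ge3$, there are a network and differentiable scalar costs with $R=1$ and $U_0<17$, such that some edge has $Z_{ij}(\infty)>(D-1)/14\ge\sqrt\tau/20$.*
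3. *For $N=2$, every network has an instance with continuously differentiable Lipschitz costs and bounded iterates on which every finite threshold causes a false alarm.*

Part 2 shows that the order in part 1 cannot be improved in terms of $\tau$ and $R$. It also shows that $U_0$ can reject reliable agents on scalar problems once $D\ge240$.

## 5 Examples

Theorems 1 and 2, together with standard resistance estimates [13], give the following worst cases for scalar costs.

| Network | Order of $\tau$ | Order of $\sup Z(\infty)/R$ |
|---|---|---|
| Complete graph or star | $D$ | $\sqrt D$ |
| Square grid | $D\log D$ | $\sqrt{D\log D}$ |
| Path | $D^2$ | $D$ |
| Clique with one pendant vertex | $D^2$ | $D$ |
| Clique attached to a path of equal size | $D^3$ | $D^{3/2}$ |

The star and the clique with a pendant vertex both have $\sigma_{\min}(L_-)=1$ and $\sigma_{\max}(L_+)=\Theta(D)$. The two spectral quantities in $U_0$ therefore do not determine the order of the worst-case deviation.

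## 6 Conclusion

For scalar convex costs, the commute time determines both the accumulated disagreement and the iteration count of decentralized ADMM. From dimension two onward, a rule that avoids false alarms needs stronger assumptions on the costs or a threshold that grows with time. These results concern reliable agents. They do not bound the damage that an attacker can do while staying below the threshold.

# Supplementary Materials

Dividing the costs by $2c$, we assume $2c=1$. This leaves $x^k$, $s_k$, $R$ and $U_0$ unchanged. For any sequence, write $\Delta v^k=v^k-v^{k-1}$.

We work in $\mathbb R^{2EN}$, with one block $w_{ij}$ for each directed edge. Define

$$(Ax)_{ij}=x_i,\qquad(Sw)_{ij}=w_{ji},\qquad P=\tfrac12(I+S),\qquad P^\perp=I-P.$$

Then $A^\top A=W$, $A^\top PA=L_+/2$ and $A^\top P^\perp A=Q^2$. Let $\mathcal H=\operatorname{ran}(PA)\oplus\operatorname{ran}(P^\perp A)$. For $w\in\mathcal H$, let $x(w),y(w)$ be the unique solution of

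$$y+Wx=A^\top w,\qquad y\in\partial f(x),$$

and put $\mathcal T(w)=P^\perp w+SAx(w)\in\mathcal H$. The first two lemmas record standard facts [4, 10, 11] in this notation.

**Lemma 1.**

(a) *The vectors $w^k=PAx^k-\sum_{t\le k}P^\perp Ax^t$ satisfy $x^{k+1}=x(w^k)$, $w^{k+1}=\mathcal T(w^k)$ and $\|\Delta w^k\|=s_k$.*

(b) *If $\delta$ denotes the difference between the values at two inputs, then*

$$\|\delta\mathcal T\|^2+\|\delta\mathcal T-\delta w\|^2+2\langle\delta x,\delta y\rangle=\|\delta w\|^2.$$

(c) *The fixed points of $\mathcal T$ correspond bijectively to the optimal pairs by $w^*=Ax^*-r^*$, where $r^*\in\operatorname{ran}(P^\perp A)$ and $A^\top r^*=-y^*$. The least norm of a fixed point is $R$.*

*Proof.* We have $A^\top w^k=\frac12L_+x^k-\alpha^k$, so (a) follows from (1).

For (b), write $\mathcal T(w)=\frac12\big(w+S(2Ax-w)\big)$. Note that $\|2A\delta x-\delta w\|^2=\|\delta w\|^2-4\langle\delta x,\delta y\rangle$, and apply the parallelogram law.

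For (c), $\mathcal T(w)=w$ is equivalent to $Ax(w)=Pw$. This makes $x(w)$ a consensus vector and gives $y(w)=A^\top P^\perp w$. Now $A^\top$ maps $\operatorname{ran}(P^\perp A)$ bijectively onto the vectors whose blocks sum to zero, which yields the correspondence. Finally, $\|r^*\|=\|Q^\dagger y^*\|$. ∎

**Centering.** Given an optimal pair, subtract $x^*,y^*,w^*$ from $x^k,y^k,w^k$, and replace $f_i$ by $f_i(\tilde x+\cdot)-f_i(\tilde x)-\langle y_i^*,\cdot\rangle$. The recursion keeps its form, and now $f_i\ge0=f_i(0)$. For the pair defining $R$, we have $\|w^0\|=R$.

In centered variables put $u^k=Pw^k$, $r^k=-P^\perp w^k$ and $g_k=\langle x^k,y^k\rangle$. Each term $\langle x_i^k,y_i^k\rangle$ is nonnegative. For $k\ge1$, the definition of $\mathcal T$ and Lemma 1(b) give

$$u^k=PAx^k,\qquad\Delta r^k=P^\perp Ax^k,\qquad y^k=-A^\top(r^k+\Delta u^k),\tag{3}$$

$$\|w^k\|^2+s_k^2+2g_k=\|w^{k-1}\|^2,\tag{4}$$

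$$s_{k+1}^2+\|\Delta w^{k+1}-\Delta w^k\|^2\le s_k^2.\tag{5}$$

In particular, $\|w^k\|$ and $s_k$ are nonincreasing, and $s_k\le\|w^0\|/\sqrt k$. Also $\|Ax^k\|\le\|w^{k-1}\|$, since $g_k+\|Ax^k\|^2=\langle Ax^k,w^{k-1}\rangle$.

**Lemma 2.** *Let $\mathcal X=\prod_i\mathcal X_i$ be a product of subspaces, and let $\mathcal T_{\mathcal X}$ be the linear map $\mathcal T$ for their indicator functions. Suppose that $\phi$ minimizes $\|Q\phi\|$ over $\{\phi\in\mathcal X:\|A\phi\|=1\}$, with value $\sin\gamma$, where $0<\gamma\le\pi/4$. Put*

$$e_1=PA\phi/\cos\gamma,\qquad e_2=P^\perp A\phi/\sin\gamma,\qquad\mathcal E=\operatorname{span}(e_1,e_2).$$

*Then $\mathcal E$ and $\mathcal H\cap\mathcal E^\perp$ are invariant. On $\mathcal E$, the map $\mathcal T_{\mathcal X}$ is $\cos\gamma$ times a rotation by $\gamma$, the map $I-\mathcal T_{\mathcal X}$ is $\sin\gamma$ times a rotation, and $x(w)$ is a multiple of $\phi$.*

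*If the component of $w^0$ in $\mathcal E$ has norm $\lambda>0$, then for $n=\lceil\sin^{-2}\gamma\rceil$ its orbit satisfies*

$$\sum_{k=1}^n\|Qx^k\|>\frac{\lambda}{14\sin\gamma}.$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $A\mathcal X$. Then $Ax(w)=\Pi w$ and $\mathcal T_{\mathcal X}=P^\perp+S\Pi$. Minimality gives $\Pi P^\perp A\phi=\sin^2\gamma\,A\phi$. Hence $\Pi e_1=\cos\gamma\,A\phi$ and $\Pi e_2=\sin\gamma\,A\phi$. The symmetric maps $P$ and $\Pi$ thus preserve $\mathcal E$ and its complement, and

$$\mathcal T_{\mathcal X}e_1=\cos\gamma\,(\cos\gamma\,e_1-\sin\gamma\,e_2),\qquad \mathcal T_{\mathcal X}e_2=\cos\gamma\,(\sin\gamma\,e_1+\cos\gamma\,e_2).$$

For some phase $\psi$, it follows that

$$\|Qx^k\|\ge|\langle e_2,\Delta w^k\rangle|=\lambda\sin\gamma\,\cos^{k-1}\gamma\,|\sin(k\gamma+\psi)|.$$

For $k\le n$ we have $\cos^{k-1}\gamma\ge\frac12$, because $(1-t)^{1/(2t)}\ge\frac12$ on $(0,\frac12]$. Moreover,

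$$\sum_{k=1}^n|\sin(k\gamma+\psi)|\ge\sum_{k=1}^n\sin^2(k\gamma+\psi)\ge\frac n2-\frac1{2\sin\gamma}.$$

The total is at least $\lambda(1-\sin\gamma)/(4\sin\gamma)$, which exceeds $\lambda/(14\sin\gamma)$. ∎

For the next two lemmas let $N=1$, and put $K=\sqrt{2\tau}$. Applying (2) to the indicator of a vertex gives $d_i\rho\ge1$. Hence $\tau\ge D$ and $K\ge2$. Inequality (2) also gives

$$\min_i\phi_i\le0\le\max_i\phi_i\quad\Longrightarrow\quad\|\phi\|_\infty\le\sqrt{2\rho}\,\|Q\phi\|\ \text{ and }\ \|A\phi\|\le K\|Q\phi\|.\tag{6}$$

In centered variables, call step $k$ *positive* if all $x_i^k>0$, *negative* if all $x_i^k<0$, and *mixed* otherwise. These are the three *types*. Let $P_1$ project onto constant vectors, and write $P_1w^k=m_k\mathbf 1$. By (3), for $k\ge1$,

$$2E\,m_k=\sum_id_ix_i^k,\qquad2E\,\Delta m_k=-\sum_iy_i^k.\tag{7}$$

**Lemma 3.**

(a) *If step $k$ is mixed, then $\|x^k\|_\infty\le\sqrt{2\rho}\,s_k$ and $\|Pw^k\|\le Ks_k$.*

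(b) *Otherwise, $\|(I-P_1)w^k\|\le Ks_k$.*

(c) *If steps $k$ and $k+1$ have different types, then $\|w^k\|\le\frac52Ks_k$.*

*Proof.* Part (a) follows from (3) and (6).

For (b), assume by symmetry that the step is positive, so $y^k\ge0$. Write $r^k=P^\perp A\phi$ with $\min_i\phi_i=0$. By (3) and (6),

$$\|r^k\|^2=\langle A\phi,r^k\rangle=-\langle\phi,y^k\rangle-\langle A\phi,\Delta u^k\rangle\le K\|r^k\|\,\|\Delta u^k\|.$$

Thus $\|r^k\|\le K\|\Delta u^k\|$. Applying (6) to $x^k-m_k\mathbf 1$ gives $\|u^k-m_k\mathbf 1\|\le K\|\Delta r^k\|$. Adding the squares proves (b).

For (c), suppose first that one of the two steps is mixed. Then one of $\|Pw^k\|$ and $\|P^\perp w^k\|$ is at most $Ks_k$, and the other is at most $(K+1)s_{k+1}$. If neither step is mixed, then $m_km_{k+1}<0$, so $\|P_1w^k\|\le s_{k+1}$ and (b) bounds the rest of $w^k$. In both cases $\|w^k\|\le(2K+1)s_k\le\frac52Ks_k$. ∎

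**Lemma 4.** *Suppose that steps $a,\dots,b$ have the same type. Let $p_k=\|P_1\Delta w^k\|$, and let $f^*$ be the conjugate of the centered cost. Then*

$$\sum_{k=a}^bs_k^2\le13\tau s_a^2+2\Gamma_{a,b},\qquad
\Gamma_{a,b}=\begin{cases}f^*(y^a)-f^*(y^b)&\text{for mixed steps},\\ \sum_{k=a}^bp_k^2&\text{otherwise}.\end{cases}$$

*In the second case we also have $\sum_{k=a}^bp_k\le\|w^{a-1}\|$.*

*Proof.* Let $\Sigma=\sum_{k=a}^bs_k^2$. Put $v^k=Pw^k$ in the mixed case and $v^k=(I-P_1)w^k$ otherwise. Lemma 3 gives $\|v^k\|\le Ks_k$ on $[a,b]$, and (5) gives $\sum_{k\ge a}\|\Delta v^{k+1}-\Delta v^k\|^2\le s_a^2$. Summation by parts and Cauchy–Schwarz yield

$$
\begin{aligned}
\sum_{k=a+1}^b\|\Delta v^k\|^2&=\langle v^b,\Delta v^b\rangle-\langle v^a,\Delta v^a\rangle-\sum_{k=a}^{b-1}\langle v^k,\Delta v^{k+1}-\Delta v^k\rangle\\
&\le2Ks_a^2+Ks_a\sqrt\Sigma.
\end{aligned}
$$

For positive or negative steps, $s_k^2=\|\Delta v^k\|^2+p_k^2$. For mixed steps, $s_k^2=\|\Delta v^k\|^2+\|\Delta r^k\|^2$. In that case, $x^k\in\partial f^*(y^k)$ and (3) give, for $a<k\le b$,

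$$f^*(y^{k-1})-f^*(y^k)\ge-\langle x^k,\Delta y^k\rangle=\|\Delta r^k\|^2+\langle v^k,\Delta v^k-\Delta v^{k-1}\rangle.$$

Hence $\sum_{k=a+1}^b\|\Delta r^k\|^2\le\Gamma_{a,b}+Ks_a\sqrt\Sigma$. In all cases,

$$\Sigma\le(2K+1)s_a^2+2Ks_a\sqrt\Sigma+\Gamma_{a,b}.$$

The first claim follows from $2Ks_a\sqrt\Sigma\le\frac12\Sigma+2K^2s_a^2$ and $2K+1\le\frac54K^2$.

For positive steps, (7) gives $m_{a-1}\ge m_a\ge\dots\ge m_b>0$. So $\sum_kp_k\le\sqrt{2E}\,m_{a-1}\le\|w^{a-1}\|$. Negative steps are symmetric. ∎

## A Proof of Theorem 1

Choose $\chi,i,j$ attaining equality in (2), with $\chi_i=0$ and $\chi_j=1$. Then $\|Q\chi\|^2=1/(2\rho)$ and $\|A\chi\|^2+\|A(\mathbf 1-\chi)\|^2\ge E$. So one of $\chi$ and $\mathbf 1-\chi$ has Rayleigh quotient $\|Q\,\cdot\|^2/\|A\,\cdot\|^2$ at most $2/\tau$. Let $v$ be a vertex at which that vector vanishes.

Apply Lemma 2 to $\mathcal X=\{\phi:\phi_v=0\}$. We have

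$$\frac1{2\tau}\le\sin^2\gamma\le\min\Big\{\frac2\tau,\frac12\Big\}.\tag{8}$$

The lower bound is (6), and the bound $\frac12$ comes from the indicator of another vertex.

Set $y^*=-RA^\top e_2$ and

$$f_i(x)=y_i^*x\quad(i\ne v),\qquad f_v(x)=y_v^*x+\sqrt{d_v}\,R\,|x|.$$

The only optimal pair is $(0,y^*)$, and the centered initial state is $Re_2$. If $\|w\|\le R$, then $|(A^\top w)_v|\le\sqrt{d_v}R$, so the centered update returns $x_v=0$. The orbit therefore follows $\mathcal T_{\mathcal X}$.

Lemma 2 and (8) give $Z(\lceil2\tau\rceil)\ge R\sqrt{\tau/2}/14\ge\sqrt\tau R/20$. They also give the bound on $s_k=R\sin\gamma\cos^{k-1}\gamma$, because $\cos\gamma\ge e^{-\sin^2\gamma}$ for $\gamma\le\pi/4$. ∎

## B Proof of Theorem 2

### B.1 Epochs

Let $R_j=2^{-j}R$ for $j\ge0$. *Epoch $j$* is the interval of steps $k$ with $R_{j+1}<\|w^{k-1}\|\le R_j$. It may be empty or infinite. Steps in no epoch have $s_k=0$. By (4), the sum of $s_k^2+2g_k$ over epoch $j$ is at most $R_j^2$.

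Call the first $\lfloor50\tau\rfloor$ steps of an epoch its *head*, and the remaining steps its *tail*. By Cauchy–Schwarz, the head contributes at most $\sqrt{50\tau}\,R_j$ to $\sum s_k$.

In the tail, $s_k\le R_j/\sqrt{50\tau}=R_j/(5K)$. If two consecutive tail steps $k,k+1$ had different types, Lemma 3(c) would give $\|w^k\|\le R_{j+1}$. Step $k+1$ would then lie outside the epoch. So the whole tail has one type.

Take a finite interval $[a,b]$ in the tail with $s_b>0$. Define the weights

$$\omega_a=\frac1{s_a},\qquad\omega_k=\frac1{s_k}-\frac1{s_{k-1}}\ge0\quad(a<k\le b).$$

They satisfy $\sum_{k=a}^t\omega_k=1/s_t$, and $\omega_ks_k^2\le s_{k-1}-s_k$ for $k>a$. Applying Lemma 4 to each interval $[k,b]$ gives

$$\sum_{t=a}^bs_t=\sum_{k=a}^b\omega_k\sum_{t=k}^bs_t^2\le26\tau s_a+2\sum_{k=a}^b\omega_k\Gamma_{k,b}.\tag{9}$$

We claim that

$$\sum_{k=a}^b\omega_k\Gamma_{k,b}\le(1+\sqrt2)\sqrt\tau R_j.\tag{10}$$

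For a positive or negative tail, the left side equals $\sum_tp_t^2/s_t\le\sum_tp_t\le R_j$, and the claim holds.

### B.2 Mixed tails

Each $f_i^*$ is closed, convex and nonnegative, and vanishes at $0$. Let $J_i^k$ be the open interval between $0$ and $y_i^k$. Let $h_i=|(f_i^*)'|$, which is defined almost everywhere on the domain of $f_i^*$. Since $x_i^k\in\partial f_i^*(y_i^k)$,

$$f^*(y^k)=\sum_i\int_{J_i^k}h_i(\eta)\,d\eta,\qquad h_i\le|x_i^k|\ \text{ a.e. on }J_i^k.\tag{11}$$

Set $\beta=R_j/(2\sqrt\tau)$. Write $f^*(y^k)=F_k^{\rm in}+F_k^{\rm out}$, where $F_k^{\rm in}$ collects the parts of the integrals with $|\eta|\le\beta\sqrt{d_i}$.

*Inner part.* Fix $i$ and $\eta$, and let $t$ be the last index in $[a,b]$ with $\eta\in J_i^t$, if there is one. By (11) and Lemma 3(a), for almost every $\eta$,

$$h_i(\eta)\sum_{k:\,\eta\in J_i^k}\omega_k\le\frac{|x_i^t|}{s_t}\le\sqrt{2\rho}.$$

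Integrating, and using $\sqrt{d_i\rho}\le d_i\rho$, we obtain

$$\sum_k\omega_kF_k^{\rm in}\le2\sqrt2\,\beta\sum_i\sqrt{d_i\rho}\le2\sqrt2\,\beta\tau=\sqrt{2\tau}\,R_j.$$

*Outer part.* We have $\Delta y_i^{t+1}+d_i\Delta x_i^{t+1}=(A^\top\Delta w^t)_i$. By monotonicity of $\partial f_i$, the two terms on the left have a nonnegative product. Thus $|\Delta y_i^{t+1}|\le\sqrt{d_i}\,s_t$, which also bounds the measure of $J_i^t\setminus J_i^{t+1}$. By (11),

$$F_t^{\rm out}-F_{t+1}^{\rm out}\le\sum_{i:\,|y_i^t|>\beta\sqrt{d_i}}|x_i^t|\sqrt{d_i}\,s_t\le\frac{s_tg_t}{\beta}.$$

Therefore

$$\sum_k\omega_k(F_k^{\rm out}-F_b^{\rm out})=\sum_{t=a}^{b-1}\frac{F_t^{\rm out}-F_{t+1}^{\rm out}}{s_t}\le\frac{R_j^2}{2\beta}=\sqrt\tau R_j.$$

Since $F_b^{\rm in}\ge0$, the two estimates prove (10).

### B.3 Summation

By (9), (10) and $s_a\le R_j/\sqrt{50\tau}$, epoch $j$ contributes at most

$$\Big(\sqrt{50}+\frac{26}{\sqrt{50}}+2+2\sqrt2\Big)\sqrt\tau R_j\le16\sqrt\tau R_j.$$

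Summing over $j$ gives $\sum_ks_k\le32\sqrt\tau R$. Since $s_k$ is nonincreasing, $ks_k\le32\sqrt\tau R$ and $ks_k\to0$.

The centered objective lies in $[0,g_k]$, and $g_k\le Rs_k$ by (4). The linear term removed by centering is $-\langle r^*,\Delta r^k\rangle$, whose absolute value is at most $Rs_k$. The objective error is therefore $o(1/k)$ as well. ∎

## C Proof of Theorem 3

**Upper bound.** Let $M=\lceil\log_2X\rceil$. The epochs $j\ge M$ together contain at most $R_M^2/\varepsilon^2\le\tau$ steps with $s_k>\varepsilon$. The heads of the other epochs contain at most $50\tau M$ steps.

Put $\sigma_l=R_l/\sqrt\tau$. For $0\le j,l<M$, let *block $(j,l)$* consist of the steps in the tail of epoch $j$ with $\sigma_l/2<s_k\le\sigma_l$. These blocks cover all remaining steps with $s_k>\varepsilon$. Both indices are nondecreasing in time, so fewer than $2M$ blocks are nonempty.

Consider a block $[a,b]$ with $n$ steps. If it is positive or negative, Lemma 4 gives

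$$n\sigma_l^2/4\le13\tau\sigma_l^2+2\sigma_lR_j.$$

If it is mixed, then $\Gamma_{k,b}\le f^*(y^k)=g_k-f(x^k)\le g_k$. Summing Lemma 4 over the intervals $[k,b]$ gives

$$n^2\sigma_l^2/8\le13\tau n\sigma_l^2+R_j^2.$$

In both cases $n\le104\tau+8\sqrt\tau\,2^{l-j}$. The blocks thus contain at most $208\tau M+16\sqrt\tau\,2^M$ steps in total. Since $\sqrt\tau\,2^M\le2R/\varepsilon$, the upper bound follows.

**Lower bound.** The instance of Theorem 1 has $s_k>\varepsilon$ whenever $k-1<\frac\tau2\ln(X/\sqrt2)$. As $X\ge2$, this gives $T_\varepsilon\ge\frac\tau4\ln X$.

For the other term, use the usual slow example for the proximal point method. Let $n=\lceil R/\varepsilon\rceil-1$, $\tilde x=R/\sqrt{2E}$ and $f_i(x)=d_i(\tilde x/n)|x-\tilde x|$. Iteration (1) gives $x_i^k=k\tilde x/n$ and $s_k=R/n>\varepsilon$ for $1\le k\le n$. ∎

## D Proof of Theorem 4

### D.1 Reduction to density

Take the convex combination of each $f_i$ with $G\sqrt{1+\|x\|^2}-G/2$, giving the latter a small weight. This produces a dense set of tuples for which

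$$\sup_x\big|f_i(x)-G\|x\|\big|<G\quad\text{and every subgradient has norm less than }G.\tag{12}$$

Mollifying these tuples shows that smooth tuples are dense. For each $n$, consider the tuples in which some cost has two subgradients at distance at least $1/n$ at a point of norm at most $n$. They form a closed set, which is therefore nowhere dense. So the $C^1$ tuples form a dense $G_\delta$, as in the classical result [14].

Each iterate depends continuously on the costs. Hence

$$\mathcal O_n=\{Z(T)>n\,\xi_T\sqrt T\text{ for some }T\ge n\}$$

is open. By Baire's theorem, it suffices to prove that each $\mathcal O_n$ is dense.

### D.2 The perturbation

Fix a tuple satisfying (12), an optimal pair $(\tilde x,y^*)$, and a small $\delta>0$. Put

$$\ell_i(x)=f_i(\tilde x)+\langle y_i^*,x-\tilde x\rangle,\qquad q_\pm=\tilde x\pm\big(\tfrac{\delta}{4G},0\big).$$

Each $f_i-\ell_i$ is nonnegative and grows linearly at infinity. So there is $\kappa>0$ with $\kappa\|x-q_\pm\|\le\delta+f_i(x)-\ell_i(x)$ for all $x$ and $i$.

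Let $\nu_1=(0,1)$, $\nu_2=(-\sin\theta,\cos\theta)$, and $\nu_i=0$ for $i>2$. For $q\in\{q_+,q_-\}$ define

$$f_i^{\theta,q}(x)=\max\big\{f_i(x),\ \ell_i(x)+\delta+\kappa|\langle\nu_i,x-q\rangle|\big\}.$$

These costs are uniformly within $2\delta$ of the original ones, and they belong to $\mathcal F$ when $\delta$ is small.

On the disc $\|x-\tilde x\|\le\delta/(2G)$, the second entry attains the maximum. Hence $(q,y^*)$ is an optimal pair, and its fixed point $w_q^*$ does not depend on $\theta$. Centered at this pair, the costs equal $\kappa|\langle\nu_i,x\rangle|$ on a fixed neighborhood of zero. So there is $\zeta>0$, independent of $\theta$, such that the centered map agrees on $\{\|w\|\le\zeta\}$ with $\mathcal T_{\mathcal X_\theta}$, where $\mathcal X_\theta=\prod_i\nu_i^\perp$.

Decrease $\zeta$ until the closed $\zeta$-balls around $w_{q_+}^*$ and $w_{q_-}^*$ are disjoint. For $\theta=0$, the two choices of $q$ give the same costs. By (4), their orbit cannot leave either ball after entering it. It therefore never visits one of the balls. Fix the corresponding $q$, center there, and put $\bar R=\|w_q^*\|$.

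For $\theta>0$, let $k_\theta$ be the first index with $\|w^k\|\le\zeta$, or $\infty$ if there is none. Continuity of each iterate shows that $k_\theta\to\infty$ as $\theta\to0$.

### D.3 The entry time

Let $B_\theta=I-\mathcal T_{\mathcal X_\theta}$ on $\mathcal H$. By Lemma 1(c), its kernel corresponds to the pairs $(x,y)$ with

$$x\in\nu_1^\perp\cap\nu_2^\perp,\qquad y_i\in\mathbb R\nu_i,\qquad y_1+y_2=0.$$

Thus $\dim\ker B_0=2$. By continuity, the third smallest singular value of $B_\theta$ is at least some fixed $\sigma>0$ for small $\theta$.

For small $\theta>0$, the space $\mathcal X_\theta$ contains no nonzero consensus vector, whereas $\mathcal X_0$ does. The angle $\gamma$ of Lemma 2 is therefore positive and tends to zero with $\theta$. Both singular values of $B_\theta$ on $\mathcal E$ equal $\sin\gamma$. Hence, for small $\theta>0$,

$$\|B_\theta^{-1}\|=1/\sin\gamma,\qquad\|B_\theta z\|\ge\sigma\|z\|\quad\text{on }\mathcal H\cap\mathcal E^\perp.\tag{13}$$

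Let $w\in\mathcal H$ with $\|w\|>\zeta$. Define $z$ by $B_\theta z=\frac\zeta2\sin\gamma\cdot w/\|w\|$. Then $\|z\|\le\zeta/2$, so $z-\mathcal T(z)=B_\theta z$. Since $\mathcal T$ is nonexpansive, $I-\mathcal T$ is monotone, and

$$\|w-\mathcal T(w)\|\,\big(\|w\|+\tfrac\zeta2\big)\ge\langle B_\theta z,w-z\rangle\ge\tfrac\zeta2\sin\gamma\,\big(\|w\|-\tfrac\zeta2\big).$$

This gives $s_k\ge\zeta\sin\gamma/6$ for all $k\le k_\theta$. By (4),

$$k_\theta\le\frac{36\bar R^2}{\zeta^2\sin^2\gamma}.\tag{14}$$

### D.4 The spiral

As $\theta\to0$, we have $s_{k_\theta+1}\le s_{k_\theta}\le\bar R/\sqrt{k_\theta}\to0$. The vector $w^{k_\theta}$ has norm at least $\zeta-s_{k_\theta}$. By (13), its component orthogonal to $\mathcal E$ has norm at most $s_{k_\theta+1}/\sigma$. Its component in $\mathcal E$ therefore has norm at least $\zeta/2$ for small $\theta$.

From time $k_\theta$ on, the orbit stays in the ball and follows $\mathcal T_{\mathcal X_\theta}$. At $T=k_\theta+\lceil\sin^{-2}\gamma\rceil$, Lemma 2 and (14) give

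$$Z(T)\ge\frac{\zeta}{28\sin\gamma}\ge c'\sqrt T,$$

with $c'>0$ independent of $\theta$. Since $T\to\infty$ and $\xi_T\to0$, the perturbed tuple lies in $\mathcal O_n$ for small $\theta$. As $\delta$ was arbitrarily small, $\mathcal O_n$ is dense. ∎

## E Proof of Corollary 1

The identity $2\|Qx\|^2=\sum_{\text{edges}}\|x_i-x_j\|^2$ gives

$$\max_{\text{edges}}Z_{ij}(T)\le\sqrt2\,Z(T)\le\sum_{\text{edges}}Z_{ij}(T).$$

Part 1 now follows from Theorem 2. Part 3 follows from Theorem 4 with $\xi_T=T^{-1/2}$. The iterates are bounded because $\|A(x^k-x^*)\|\le R$.

For part 2, attach a pendant vertex $v$ to a vertex $v'$ of a clique on $D-1$ vertices. Then $\rho\le2$ and $\tau\le4E\le2(D-1)^2$. Use the costs of Appendix A with this $v$ and $R=1$. The test vector that equals $1$ off $v$ gives

$$\sin^2\gamma\le\frac1{4E-2}\le\frac1{(D-1)^2}.$$

Replacing the minimizer $\phi$ by $|\phi|$, we may assume $\phi\ge0$. It satisfies $(Q^2\phi)_i=\sin^2\gamma\,d_i\phi_i$ for $i\ne v$. Summing these equations gives $\phi_{v'}/2=\sin^2\gamma\sum_id_i\phi_i$. By (6),

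$$\|Q\phi\|^2=\sin^2\gamma\sum_id_i\phi_i^2\le\tfrac12\phi_{v'}\|\phi\|_\infty\le\phi_{v'}\|Q\phi\|.$$

Every iterate is a multiple of $\phi$. Hence $Z_{vv'}(T)\ge Z(T)>(D-1)/14$ for some finite $T$, by Lemma 2.

It remains to evaluate $U_0$ with $c=\frac12$.

- Since $x_v^k=0$ and $\|Ax^k\|\le1$, we may take $V_1^2=1/(D-2)$. Also $\sigma_{\max}(L_+)\le2(D-1)$.
- The vector $y^*=-Q^2\phi/\sin\gamma$ sums to zero, is nonpositive off $v$, and has $|y_v^*|\le1$. We may therefore take $V_2^2=5$.
- The network contains a spanning star, so $\sigma_{\min}(L_-)\ge1$.

Thus $U_0\le(4+40+4)/(2\sqrt2)<17$.

Finally, replace $|x|$ in $f_v$ by the Huber function with derivative $\max\{-1,\min\{1,x/\eta\}\}$. This preserves the optimal pair and $V_2$, and gives $|x_v^k|\le\eta$ for all $k$. For small $\eta>0$, the costs are differentiable and both strict inequalities still hold. ∎
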